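\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand\Prob{{\mathbb P}}
\newcommand\E{{\mathbb E}}
\newcommand\V{{\rm Var}}
\newcommand\Bin{{\rm Bin}}
\newcommand\ind{{\mathbf 1}}
\newcommand\e{{\rm e}}
\newcommand\Fh{\widehat F_n}
\newcommand\inprob{\buildrel {\rm P} \over \longrightarrow}
\newcommand\convlaw{\buildrel {\rm D} \over \longrightarrow}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Empirical Distribution of Jaccard Indices of Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the empirical distribution function of the Jaccard indices of all vertex pairs in $G(n,p)$, when $np\to\infty$ and $p$ stays away from 1. We first obtain a uniform Gaussian approximation, with phase changes at $p\asymp n^{-1/2}$ and $p\asymp n^{-1/3}$. We then ask when this distribution tells $G(n,p)$, with $p$ given, from a stochastic block model with two equal communities, the same edge density and signal-to-noise ratio $\lambda$. The Kolmogorov--Smirnov distance gives a consistent test if and only if $\lambda/\lambda_*\to\infty$, where $\lambda_*=\min\{n^{1/4},\max\{p^{-1/2},(np)^{1/4}\}\}$. At average degree $o(n^{1/4})$ it is asymptotically powerless even against two disconnected communities. In contrast, the exact values of the indices give a consistent test whenever $\lambda\to\infty$, while every test is asymptotically powerless when $\lambda\to0$.
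\end{abstract}

\section{Introduction}

For two finite sets $\mathcal A$ and $\mathcal B$, the {\em Jaccard index} is
\begin{align*}
J(\mathcal A,\mathcal B)=\frac{|\mathcal A\cap\mathcal B|}{|\mathcal A\cup\mathcal B|}.
\end{align*}
It goes back to Jaccard's work on alpine flora~\cite{jaccard}, and is now a standard way to compare presence--absence records~\cite{chung} and documents~\cite{broder}. In a graph it is applied to the neighborhoods of two vertices, for instance in link prediction~\cite{liben} and community detection~\cite{berahmand}.

A graph on $n$ vertices has $\binom n2$ Jaccard indices, and their empirical distribution function $\Fh$ does not depend on how the vertices are labeled. Miasnikof et al.~\cite{miasnikof} proposed to compare networks through this distribution, with tools such as the Kolmogorov--Smirnov distance. In their simulations it separates Erd\H{o}s--R\'enyi graphs from stochastic block models. Motivated by this, Feng, Guo and Hu~\cite{feng} found the limit laws of a single Jaccard index in $G(n,p)$, and proved that the average index is asymptotically normal. Their proof also shows that the average fluctuates, to first order, like the number of edges. Related limit theorems concern degree counts~\cite{barbour}, the degree distribution function in graphon models~\cite{delmas}, and the maximum number of common neighbors~\cite{rodionov}. We know of no limit theorem for $\Fh$, and of no result that says when it separates the two models.

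There is a clear benchmark for the second question. For two communities with independent labels, consistent detection from the whole graph becomes possible when the signal-to-noise ratio $\lambda$ passes 1~\cite{mossel,banerjee}. Tests built from small subgraph counts are studied in~\cite{gao,jin}; the signed count of 4-cycles succeeds when $\lambda\to\infty$.

This paper treats both questions for $np\to\infty$ and $\limsup p<1$. The alternative is the symmetric block model with two equal communities, and $p$ is given. Theorem~\ref{thmlimit} approximates $\Fh$ uniformly by an explicit Gaussian process. Theorem~\ref{thmks} shows that the Kolmogorov--Smirnov distance, in its one-sample or two-sample form, gives a consistent test exactly when $\lambda/\lambda_*\to\infty$. The order $r_n$ of the fluctuations and the threshold $\lambda_*$ are as follows.
\begin{align}\label{table}
\begin{array}{c|ccc}
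 & p\le n^{-1/2} & n^{-1/2}\le p\le n^{-1/3} & p\ge n^{-1/3}\\ \hline
r_n & \sqrt n\,p^2 & (np)^{-1} & \sqrt{p/n}\\
\lambda_* & n^{1/4} & p^{-1/2} & (np)^{1/4}
\end{array}
\end{align}
Thus $\lambda_*$ is not monotone in $p$ and is never below $n^{1/6}$. The phase change at $n^{-1/3}$ does not appear in the limit laws of a single index or of the average. Theorem~\ref{thmexact} shows that the polynomial loss is due to the choice of distance: the function $\Fh$ itself separates the two models whenever $\lambda\to\infty$. The tests that achieve this use the arithmetic of the observed fractions.

The proofs use several classical tools: the decompositions of Hoeffding~\cite{hoeffding48} and Janson~\cite{janson}, the dyadic argument of Rademacher and Menshov, and Krawtchouk expansions as in~\cite{roos}. They reduce $\Fh$ to a functional of the degrees, plus a drift governed by signed 4-cycles. The main step is to find how one additional neighbor changes the conditional law of a Jaccard index. A smooth effect competes there with a lattice effect, and the two balance at $p\asymp n^{-1/3}$.

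We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min\{a,b\}$, $a\vee b=\max\{a,b\}$, and $\ind$ for an indicator. The letter $Z$ denotes a standard normal variable, with density $\phi$ and distribution function $\Phi$, and $e_k$ is the $k$th elementary symmetric polynomial. Positive constants $c,C$ may change from line to line, and $a_n\asymp b_n$ means $ca_n\le b_n\le Ca_n$. The arrows $\convlaw$ and $\inprob$ stand for convergence in distribution and in probability, and ``w.h.p.'' means with probability tending to 1.

Section 2 estimates the variance and the mean of a general average over vertex pairs. Section 3 derives the limit laws of $\Fh$. The two results on detection are proved in Section 4.

\section{Averages over vertex pairs}

Let $p=p(n)$ and $q=1-p$. We assume throughout that
\begin{align}\label{standing}
np\to\infty\quad\mbox{and}\quad\limsup_{n\to\infty}p<1.
\end{align}
The block model is defined for even $n$. Draw $\sigma$ uniformly from the vectors in $\{-1,1\}^n$ with zero sum, and join each pair $i,j$ independently with probability
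\begin{align*}
p_{ij}=p(1+\varepsilon\sigma_i\sigma_j),
\end{align*}
where $\varepsilon=\varepsilon(n)\in[-1,1]$ and $p(1+|\varepsilon|)\le1$. The {\em signal-to-noise ratio} is $\lambda=np\varepsilon^2/q$, so that $\lambda\le Cnp$. We write $\Prob,\E$ for this model and $\Prob_0,\E_0$ for $G(n,p)$, which is the case $\varepsilon=0$ (where $n$ may also be odd). The norm of $L^2(\Prob_0)$ is $\|\cdot\|$. Our statistics are invariant under relabeling, so we fix $\sigma$ unless stated otherwise. Put
\begin{align*}
\mu=np^2,\qquad \mu_1=\mu\wedge1,\qquad \bar t=np(2-p),\qquad \eta=\lambda/n=\varepsilon^2p/q .
\end{align*}
The quantities defined by \eqref{table} satisfy $r_n=\lambda_*^2\mu_1/n$.

Let $I_{ij}$ be the edge indicators, $X_{ij}=I_{ij}-p$, and let $d_i$ be the degree of $i$. We denote by ${\cal R}_i=(I_{ik})_{k\ne i}$ the $i$th row of the adjacency matrix. As in~\cite{feng}, the Jaccard index of $i\ne j$ is
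\begin{align*}
J_{ij}=\frac{S_{ij}}{T_{ij}},\qquad S_{ij}=\sum_{k\ne i,j}I_{ik}I_{jk},\qquad T_{ij}=\sum_{k\ne i,j}I_{ik}\vee I_{jk}.
\end{align*}
We set $J_{ij}=0$ if $T_{ij}=0$. The value used in~\cite{feng} is $p/(2-p)$; w.h.p.\ no such pair exists when $np\ge2\log n$.

\subsection{Variance}

For a function $f(s,t)$, which may depend on $n$, write $f_{ij}=f(S_{ij},T_{ij})$ and
\begin{align*}
\bar f=\binom n2^{-1}\sum_{i<j}f_{ij},\qquad f_{i|j}=\E[f_{ij}\,|\,{\cal R}_i],\qquad f_i=\frac1{n-1}\sum_{j\ne i}f_{i|j}.
\end{align*}
Let $\widetilde f$ be the average over all pairs of $\widetilde f_{ij}=f_{ij}-f_{i|j}-f_{j|i}+\E f_{ij}$. Then
\begin{align}\label{decomp}
\bar f-\E\bar f=\frac2n\sum_{i=1}^n(f_i-\E f_i)+\widetilde f.
\end{align}

\begin{lemma}\label{lemvar}
If $\xi_i$ is a function of ${\cal R}_i$ for each $i$, then $\V[\sum_i\xi_i]\le2\sum_i\V[\xi_i]$. Moreover, $\E[\widetilde f^{\,2}]\le4\binom n2^{-2}\sum_{i<j}\E[f_{ij}^2]$. In particular,
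\begin{align}\label{varbar}
\V[\bar f]\le\frac Cn\V[f_1]+\frac C{n^2}\max_{i<j}\E[f_{ij}^2].
\end{align}
\end{lemma}

\begin{proof}
Expand in the orthogonal functions $\prod_{e\in\Gamma}(I_e-\E I_e)$, indexed by edge sets $\Gamma$. A nonempty $\Gamma$ occurs in at most two of the $\xi_i$. If $\Gamma$ occurs in $\widetilde f_{ij}$, then each of its edges has exactly one end in $\{i,j\}$, and both $i$ and $j$ are vertices of $\Gamma$. Hence $\Gamma$ has at most two components, and $\{i,j\}$ is a color class of a proper 2-coloring of $\Gamma$. There are at most four such pairs. The first two claims follow from the Cauchy--Schwarz inequality, applied to each coefficient, and from $\E[\widetilde f_{ij}^{\,2}]\le\E[f_{ij}^2]$. The $f_i$ are identically distributed, so \eqref{decomp} gives \eqref{varbar}.
\end{proof}

Let ${\cal L}=\{(s,t)\in\mathbb Z^2:1\le s\le t\le n\}$ and ${\cal B}_x=\{(s,t)\in{\cal L}:s>xt\}$. For $x\ge0$, we have $J_{ij}>x$ exactly when $(S_{ij},T_{ij})\in{\cal B}_x$. The next lemma makes variance bounds uniform in $x$.

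\begin{lemma}\label{lemchain}
Let $Y$ be a random signed measure and $\nu$ a nonrandom measure on ${\cal L}$, with $\E[Y({\cal B})^2]\le\nu({\cal B})$ for all ${\cal B}\subset{\cal L}$. Then
\begin{align*}
\E\Big[\sup_xY({\cal B}_x)^2\Big]\le C\sum_{(s,t)\in{\cal L}}\nu(s,t)\log^4(2t).
\end{align*}
\end{lemma}

\begin{proof}
The set ${\cal L}_l=\{(s,t)\in{\cal L}:2^l\le t<2^{l+1}\}$ has at most $2^{2l+2}$ points. Order them by decreasing $s/t$. Then ${\cal B}_x\cap{\cal L}_l$ is an initial segment, hence a disjoint union of dyadic blocks, at most one from each of $2l+3$ levels. Therefore $\E[\sup_xY({\cal B}_x\cap{\cal L}_l)^2]\le(2l+3)^2\nu({\cal L}_l)$. Sum over $l$, using the Cauchy--Schwarz inequality with weights $(l+1)^{-2}$.
\end{proof}

\subsection{Mean}

In $G(n,p)$ we have $f_i=g_f(d_i)$, where $g_f(k)=\E_0[f_{12}\,|\,d_1=k]$. We first show that this is nearly true in the block model.

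\begin{lemma}\label{lemrow}
Suppose that $\lambda=o(\sqrt n)$. There are events ${\cal G}_i$, determined by ${\cal R}_i$ and of probability $1-O(n^{-10})$, on which
\begin{align*}
|f_i-g_f(d_i)|\le\kappa_n\sqrt{g_{f^2}(d_i)}\quad\mbox{for every }f,\qquad \kappa_n=\frac{C(1+\lambda)^2\log^2n}{n}.
\end{align*}
Moreover, the density $\ell$ of the law of $d_i$ under $\Prob$ with respect to its law under $\Prob_0$ satisfies $\|\ell-1\|=o(n^{-1/2})$.
\end{lemma}

\begin{proof}
Let $w\in\{-1,1\}^a$. Independent Bernoulli variables $I_l$ with means $p(1+\varepsilon w_l)$ have joint density $\prod_l(1+\varepsilon w_lX_l/q)$ with respect to those with mean $p$, where $X_l=I_l-p$. Averaging over permutations, we see that their sum has density $\sum_k\theta_k$ with respect to $\Bin(a,p)$, where the terms
\begin{align}\label{kraw}
\theta_k=\Big(\frac\varepsilon q\Big)^k\binom ak^{-1}e_k(w)e_k(X)\quad\mbox{are orthogonal, and}\quad\|\theta_k\|^2=\eta^k\binom ak^{-1}e_k(w)^2.
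\end{align}
Suppose that $e_1(w)^2\le ya$ with $y\ge1$. Pairing opposite signs gives $|\prod_l(1+zw_l)|\le\exp\{a|z|^2/2+\sqrt{ya}\,|z|\}$ for complex $z$. Cauchy's estimate on the circle $|z|^2=k/(ya)$ and the bound $\binom ak\ge(a/k)^k$ yield
\begin{align}\label{krawbound}
\|\theta_k\|^2\le(\e^3\eta y)^k .
\end{align}
For the degree $d_i$ we have $a=n-1$ and $e_1(w)=-1$. So $\|\ell-1\|^2\le\eta/(n-1)+O(\eta^2)=o(1/n)$, which is the last claim.

For $b=0,1$, let $A_b=\{k\ne i:I_{ik}=b\}$, $n_b=|A_b|$ and $\Delta_b=\sum_{k\in A_b}\sigma_k$. Note that $\Delta_0=-\Delta_1-\sigma_i$. Put $y=C(\lambda+\log^2n)$, so that $\eta y\to0$, and define
\begin{align*}
{\cal G}_i=\{\Delta_0^2\le yn_0,\ \Delta_1^2\le yn_1\}.
\end{align*}
By Bernstein's inequality, the following hold with probability $1-O(n^{-10})$. First, $n_0\ge nq/2$. Second, if $np\ge\log^2n$, then $n_1\ge np/2$ and $|\Delta_1|\le np|\varepsilon|+C\sqrt{np}\log n$. Third, if $np<\log^2n$, then $|\Delta_1|\le n_1\le3\log^2n$. Together they imply ${\cal G}_i$.

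Fix a row in ${\cal G}_i$ and a vertex $j\in A_b$. The number $v_b^2=\E_0[f_{ij}^2\,|\,{\cal R}_i]$ does not depend on the choice of $j\in A_b$, and $n_0v_0^2+n_1v_1^2=(n-1)g_{f^2}(d_i)$. The pair $(S_{ij},T_{ij})$ is determined by the numbers of neighbors of $j$ in $A_0\setminus\{j\}$ and $A_1\setminus\{j\}$. These are independent, so their joint density is a product of two series \eqref{kraw}, with $w_l=\sigma_j\sigma_l$. Both satisfy \eqref{krawbound} with $8y$ in place of $y$.

The constant term of the product contributes $\E_0[f_{ij}\,|\,{\cal R}_i]$ to $f_{i|j}$, and the average of this over $j\ne i$ is $g_f(d_i)$. The terms of total order at least two contribute $O(\eta yv_b)$. The first-order term belonging to a nonempty set $A_{b'}\setminus\{j\}$ contributes
\begin{align*}
\sigma_j\big(\Delta_{b'}-\sigma_j\ind\{b=b'\}\big)\gamma_{bb'},\qquad |\gamma_{bb'}|\le v_b\sqrt{2\eta/n_{b'}},
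\end{align*}
where $\gamma_{bb'}$ does not depend on $j\in A_b$. The sum of this over $j\in A_b$ is $(\Delta_b\Delta_{b'}-n_b\ind\{b=b'\})\gamma_{bb'}=O(yv_b\sqrt{\eta n_b})$. Hence
\begin{align*}
|f_i-g_f(d_i)|\le Cy\big(\eta+\sqrt{\eta/n}\,\big)\sqrt{g_{f^2}(d_i)},
\end{align*}
which proves the lemma.
\end{proof}

The effect of the communities on the mean is described by the normalized count of signed 4-cycles in which 1 and 2 are opposite vertices,
\begin{align*}
\Psi=\frac1{\mu q^2}\sum_{3\le k<l\le n}X_{1k}X_{2k}X_{1l}X_{2l}.
\end{align*}
Note that $\E_0\Psi=0$ and $\|\Psi\|\le1$.

\begin{proposition}\label{propmean}
Suppose that $\lambda=o(\sqrt n)$, and let $\rho_n=\lambda^4/n+\lambda^2/\sqrt n+\sqrt\lambda$. Then, uniformly in $f$,
\begin{align*}
\E\bar f=\E_0f_{12}+\frac{\lambda^2}n\E_0[f_{12}\Psi]+O\Big(\frac\lambda n\big\|\E_0[f_{12}\,|\,{\cal R}_1]\big\|+\frac{\rho_n}n\|f_{12}\|\Big).
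\end{align*}
\end{proposition}

\begin{proof}
Here we let $\sigma$ be random. Then $\E\bar f=\E_0[f_{12}L]$, where $L$ is the average over $\sigma$ of $\prod_{i\le2<k}(1+\varepsilon\sigma_i\sigma_kX_{ik}/q)$. Thus
\begin{align*}
L=\sum_\Gamma\Big(\frac\varepsilon q\Big)^{|\Gamma|}c_w\prod_{e\in\Gamma}X_e ,
\end{align*}
where $\Gamma$ runs over the sets of edges between $\{1,2\}$ and its complement, $w$ is the number of vertices of odd degree in $\Gamma$, and $c_w=\E[\sigma_1\cdots\sigma_w]$. The terms are orthogonal, with squared norms $\eta^{|\Gamma|}c_w^2$. Since $w$ is even and $\prod_i(1+\sigma_iz)=(1-z^2)^{n/2}$,
\begin{align*}
|c_w|=\binom{n/2}{w/2}\binom nw^{-1}\le\binom{n/2}{w/2}^{-1}\le\Big(\frac wn\Big)^{w/2}.
\end{align*}
Suppose that $u$ of the vertices $k\ge3$ have degree two in $\Gamma$ and $v$ of them have degree one. Then $v\le w\le v+2$, and the terms with given $(u,v,w)$ have total squared norm at most
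\begin{align*}
\frac{n^u(2n)^v}{u!\,v!}\,\eta^{2u+v}\Big(\frac wn\Big)^w\le C\,\frac{(\lambda^2/n)^u}{u!}\,(C\eta)^v\,n^{v-w}.
\end{align*}

If $w=v=0$, then $u$ is even. The values $u=0$ and $u=2$ give $1+\lambda^2\Psi/n$, and the others have total squared norm $O(\lambda^8/n^4)$. If $w>v$, then either $v\ge1$, or $v=0$, $w=2$ and $u\ge1$. These terms have total squared norm $O(\lambda/n^2)$. Finally, let $w=v\ge2$. If $(u,v)=(0,2)$, both edges meet vertex 1 or both meet vertex 2. These terms form a function of ${\cal R}_1$ plus a function of ${\cal R}_2$, each of norm $O(\lambda/n)$. The remaining ones have total squared norm $O(\lambda^4/n^3)$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Empirical distribution of Jaccard indices}

For $x\in[0,1]$, define
\begin{align*}
\Fh(x)=\binom n2^{-1}\sum_{i<j}\ind\{J_{ij}\le x\},\qquad F_n(x)=\Prob_0(J_{12}\le x),\qquad \beta_n(x)=\E_0\big[\Psi\,\ind\{J_{12}\le x\}\big],
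\end{align*}
and let $D_n=\sup_x|\Fh(x)-F_n(x)|$ be the Kolmogorov--Smirnov distance. By right continuity we may take the supremum over $(0,1]$.

All our limits are built from one Gaussian process,
\begin{align*}
W(u)=B(\Phi(u))+Z\phi(u),\qquad u\in\mathbb R,
\end{align*}
where $B$ is a Brownian bridge independent of $Z$. For $p_0\in[0,1)$ and $\tau\ge0$, let
\begin{align*}
H_{p_0}(z)=\int h_{p_0}(z,u)W(u)\,du,\qquad K_\tau(t)=\int\phi_\tau(t-u)W(u)\,du,
\end{align*}
where $\phi_0=\phi$ and
\begin{align*}
h_{p_0}(z,u)=\frac1{\sqrt{4-3p_0}}\,\phi\Big(\frac{z\sqrt{4-2p_0}-u\sqrt{p_0}}{\sqrt{4-3p_0}}\Big),\qquad
\phi_\tau(t)=\sum_{l\in\mathbb Z}\phi\Big(t+\frac{2l}{\sqrt\tau}\Big)-\sqrt\tau\quad(\tau>0).
\end{align*}
We need two ways to locate a point $x$. Let $s(x)$ be an integer nearest to $\bar tx$, and put
\begin{align*}
z(x)=\sqrt{\frac{n(2-p)^3}{2q}}\Big(x-\frac p{2-p}\Big),\qquad t(x)=\frac{s(x)/x-\bar t}{\sqrt{np}}.
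\end{align*}
Finally, let $\pi_n(s)=\e^{-\mu}\mu^s/s!$ for $s\ge1$, $\pi_n(0)=0$, and $\pi_n^*=\max_s\pi_n(s)\asymp\mu\wedge\mu^{-1/2}$.

\begin{theorem}\label{thmlimit}
Assume \eqref{standing}. In each of the following cases, the graphs $G(n,p)$ and the process $W$ can be defined on one probability space so that
\begin{align*}
\sup_{0<x\le1}\big|\Fh(x)-F_n(x)-\Xi_n(x)\big|=o_P(r_n).
\end{align*}
\begin{itemize}
\item[(i)] If $np^3\to\infty$ and $p\to p_0\in[0,1)$, then $\Xi_n(x)=2\sqrt{p/n}\,H_{p_0}(z(x))$, and
\begin{align*}
\sqrt{n/p}\,D_n\convlaw2\sup_z|H_{p_0}(z)|.
\end{align*}
For $p_0=0$ the limit has the law of $|Z|/\sqrt\pi$.
\item[(ii)] If $np^3\to\tau\in[0,\infty)$, then $\Xi_n(x)=-2n^{-1/2}\pi_n(s(x))K_\tau(t(x))$, and
\begin{align*}
\frac{\sqrt n}{\pi_n^*}\,D_n\convlaw2\sup_t|K_\tau(t)|.
\end{align*}
\end{itemize}
In both cases, the block model with $\lambda=o(\sqrt n)$ can likewise be coupled with $W$ so that, uniformly in $x\in(0,1]$,
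\begin{align}\label{expansion}
\Fh(x)-F_n(x)=\Xi_n(x)+\frac{\lambda^2}n\beta_n(x)+o_P\Big(r_n+\frac{\lambda^2\mu_1}n\Big).
\end{align}
\end{theorem}

Every sequence satisfying \eqref{standing} has a subsequence covered by (i) or (ii). The two cases have a simple interpretation. The indices with numerator $s$ form a cluster around $s/\bar t$, of relative width $(np)^{-1/2}$. When $np^3\to0$ the clusters that carry the mass are separated. Each of them then shows a copy of the same process $K_0$, weighted by $\pi_n(s)$, and $\pi_n^*$ changes its form at $p\asymp n^{-1/2}$. When $np^3\to\tau>0$ neighboring clusters overlap, which produces the theta function $\phi_\tau$. When $np^3\to\infty$ they merge.

The proof rests on three lemmas. The first reduces $\Fh$ to the degrees. Write $g_x(k)=\Prob_0(J_{12}\le x\,|\,d_1=k)$.

\begin{lemma}\label{lemlinear}
If $\lambda=o(\sqrt n)$, then \eqref{expansion} holds with $\Xi_n(x)$ replaced by $\frac2n\sum_i(g_x(d_i)-\E g_x(d_i))$.
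\end{lemma}

\begin{proof}
We apply \eqref{decomp} to $f=\ind_{{\cal B}_x}$, for which $\bar f=1-\Fh(x)$ and $g_f=1-g_x$. There are three errors. We show that each, multiplied by $n/\mu_1$, is $o_P(\lambda_*^2+\lambda^2)$ uniformly in $x$. Recall that $\lambda_*^2\ge n^{1/3}$, and that $\lambda_*^2=\sqrt n$ if $\mu\le1$.

The first error is $\widetilde f$. For $f=\ind_{\cal B}$ it is additive in ${\cal B}$, so Lemmas \ref{lemvar} and \ref{lemchain} give
\begin{align*}
\E\Big[\sup_x\widetilde f^{\,2}\Big]\le\frac C{n^2}\max_{i<j}\E\big[T_{ij}^{1/4}(S_{ij}\wedge1)\big]\le\frac{C\mu_1(np)^{1/4}}{n^2}.
\end{align*}
The last step is Jensen's inequality; for $\mu\le1$ we first write $S_{ij}$ as a sum and condition on each common neighbor. The scaled error is $O_P((np)^{1/8}\mu_1^{-1/2})$. This is $O_P(n^{1/8})$ if $\mu\ge1$, and $O_P(\sqrt n(np)^{-7/8})$ if $\mu\le1$.

The second error comes from replacing $f_i$ by $g_f(d_i)$. For $f=\ind_{\cal B}$, let $Y({\cal B})$ be $\frac2n\sum_i(f_i-g_f(d_i))$ minus its mean. By Lemmas \ref{lemvar} and \ref{lemrow}, we may apply Lemma \ref{lemchain} with
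\begin{align*}
\nu({\cal B})=\frac8{n^2}\sum_i\E\big[\kappa_n^2g_f(d_i)+(f_i+g_f(d_i))\ind_{{\cal G}_i^c}\big].
\end{align*}
Since $g_f(k)\le1\wedge kp$, the total mass is $O(\kappa_n^2\mu_1/n+n^{-11})$. As $\sqrt{n\mu_1}=\sqrt n\wedge np\ge c(1+\lambda)$, the scaled error is
\begin{align*}
O_P\Big(\frac{(1+\lambda)^2\log^4n}{\sqrt{n\mu_1}}+1\Big)=O_P\big((1+\lambda)\log^4n\big).
\end{align*}

The third error is the remainder in Proposition \ref{propmean}. We have $\|f_{12}\|\le\sqrt{\mu_1}$ and $\|\E_0[f_{12}|{\cal R}_1]\|\le\|1\wedge pd_1\|\le C\mu_1$. So the scaled error is $O(\lambda+\rho_n/\sqrt{\mu_1})$, which is small enough if $\mu\ge1$. If $\mu\le1$, then
\begin{align*}
\frac{\rho_n}{\sqrt\mu}=\lambda^2\Big(\frac\lambda{\sqrt n}\cdot\frac\lambda{np}+\frac1{np}\Big)+\sqrt n\,\frac{\sqrt\lambda}{np}=o(\lambda^2+\sqrt n),
\end{align*}
as required.
\end{proof}

The second lemma concerns the degree process
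\begin{align*}
W_n(u)=\frac1{\sqrt n}\sum_{i=1}^n\big(\ind\{\xi_i\le u\}-\Prob(\xi_i\le u)\big),\qquad \xi_i=\frac{d_i-np}{\sqrt{npq}}.
\end{align*}
Its proof follows the method of~\cite{janson}.

\begin{lemma}\label{lemdegree}
If $\lambda=o(\sqrt n)$, then $W_n\convlaw W$ in $L^1(\mathbb R)$, and $\E|W_n(u)|\le C\e^{-c|u|}$.
\end{lemma}

\begin{proof}
We have $\E d_i=np+O(p)$ and $\V[d_i]=npq(1-\eta)+O(p)$. Hence $\xi_i\convlaw Z$, and $\Prob(|\xi_i|\ge u)\le C\e^{-cu}$ by Bernstein's inequality. Lemma \ref{lemvar} gives the stated bound, and also
\begin{align*}
\E\big[(W_n(u)-W_n(v))^2\big]\le2|\Phi(u)-\Phi(v)|+o(1)
\end{align*}
uniformly in $u,v$. So $W_n$, like $W$, is close in expected $L^1$ norm to its step interpolation on a fixed, fine and wide enough, finite grid. It remains to prove convergence of the finite-dimensional distributions.

Let $Y_{ij}=(I_{ij}-p_{ij})/\sqrt{npq}$, and for $k\ge1$ put $V_{k,i}=\sqrt{k!}\,e_k((Y_{ij})_{j\ne i})$ and $V_k=n^{-1/2}\sum_iV_{k,i}$. The $V_k$ are centered and uncorrelated. Their variances tend to 1 for $k\ge2$, and to 2 for $k=1$, because an edge belongs to two rows. A joint cumulant of order $r\ge3$ is a sum over $r$-tuples of stars. A term vanishes unless the union of the stars is connected and each edge is used at least twice. Such a union with $b$ edges has at most $b+1$ vertices, so these unions contribute $O(n^{-r/2}n^{b+1}p^b(np)^{-b})=o(1)$. Thus the $V_k$ converge jointly to independent normal variables.

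In every $L^r$ with $r<\infty$, we have $\sum_jY_{ij}^2\to1$ and $\sum_jY_{ij}^l\to0$ for $l\ge3$. By Newton's identities, $V_{k,i}-P_k(\xi_i)\to0$ in $L^2$, where $P_k$ is the $k$th orthonormal Hermite polynomial. Let $\psi$ be a step function and $\psi_k=\E[\psi(Z)P_k(Z)]$. By Lemma \ref{lemvar},
\begin{align*}
\limsup_{n\to\infty}\V\Big[\frac1{\sqrt n}\sum_i\psi(\xi_i)-\sum_{k=1}^M\psi_kV_k\Big]\le2\sum_{k>M}\psi_k^2.
\end{align*}
Letting $M\to\infty$, we find that $n^{-1/2}\sum_i(\psi(\xi_i)-\E\psi(\xi_i))$ is asymptotically normal with variance $\V[\psi(Z)]+\psi_1^2$. For $\psi=\ind_{(-\infty,u]}$ we have $\psi_1=-\phi(u)$, so the limiting covariance is that of $W$.
\end{proof}

The third lemma gives the effect of one additional neighbor. Let $a_n=\sqrt n\,r_n$; this equals $\mu$ if $\mu\le1$, and $\sqrt p\vee\mu^{-1/2}$ if $\mu\ge1$. Define
\begin{align*}
G_x(u)=\sqrt{npq}\,\big(g_x(k+1)-g_x(k)\big),\qquad k=\lfloor np+u\sqrt{npq}\rfloor,
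\end{align*}
if $0\le k\le n-2$, and $G_x(u)=0$ otherwise.

\begin{lemma}\label{lemkernel}
We have $|G_x(u)|\le Ca_n(1+u^2)$ for all $x\in(0,1]$ and $u\in\mathbb R$. Moreover, $G_x(u)=G_x^*(u)+o(a_n)$ uniformly in $x\in(0,1]$ and bounded $u$, where
\begin{align*}
G_x^*(u)=\begin{cases}-\sqrt p\,h_{p_0}(z(x),u)&\mbox{in case (i) of Theorem \ref{thmlimit}},\\
\pi_n(s(x))\,\phi_\tau(t(x)-u)&\mbox{in case (ii)}.\end{cases}
\end{align*}
\end{lemma}

\begin{proof}
Let $\gamma(k)=\Prob_0(J_{12}\le x\,|\,d_1-I_{12}=k)$ and $\delta(k)=\gamma(k+1)-\gamma(k)$. From $(n-1)g_x(k)=(n-1-k)\gamma(k)+k\gamma(k-1)$ we get
\begin{align*}
g_x(k+1)-g_x(k)=\frac{n-2-k}{n-1}\,\delta(k)+\frac k{n-1}\,\delta(k-1).
\end{align*}
It is therefore enough to prove both claims for $\sqrt{npq}\,\delta(k)$, with $0\le k\le n-3$ and $u=(k-np)/\sqrt{npq}$.

Let $S\sim\Bin(k,p)$ and $T-k\sim\Bin(n-3-k,p)$ be independent. Adding a neighbor to vertex 1 changes $(S,T)$ to $(S,T+1)$ if the new neighbor is not adjacent to 2. Otherwise it changes $(S,T+1)$ to $(S+1,T+1)$. Hence
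\begin{align}\label{delta}
\delta(k)=q\,\Prob\big(xT<S\le x(T+1)\big)-pQ,\qquad Q=\Prob\big(S=\lfloor x(T+1)\rfloor\big).
\end{align}

{\em The uniform bound.} By \eqref{delta}, $|\delta(k)|\le1\wedge(k+1)p$, so $\sqrt{np}\,|\delta(k)|\le Ca_n(k+np)$. If $|k-np|>npq/2$, then $k+np\le Cu^2$, and the bound follows. Suppose that $|k-np|\le npq/2$. Then
\begin{align*}
\max_t\Prob(T=t)\le\frac C{\sqrt{np}},\qquad\max_s\Prob(S=s)\le C(1\wedge\mu^{-1/2}),\qquad\max_{s\ge1}\Prob(S=s)\le C\pi_n^*.
\end{align*}
Let $\psi(t)=\Prob(T=t)\,\Prob(S=\lfloor x(t+1)\rfloor,\,S\ge1)$ and $Q_+=\sum_t\psi(t)$. As a product of two unimodal sequences, $\psi$ has total variation $O(\pi_n^*/\sqrt{np})$. The first probability in \eqref{delta} equals $\sum_t\psi(t)(\lfloor x(t+1)\rfloor-\lfloor xt\rfloor)$, so summation by parts gives
\begin{align}\label{parts}
\delta(k)=qxQ_+-pQ+O\big(\pi_n^*/\sqrt{np}\,\big).
\end{align}
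On the event that defines $Q_+$ we have $x\le2S/k$. Let $S'\sim\Bin(k-1,p)$ be independent of $T$. Since $s\Prob(S=s)=kp\,\Prob(S'+1=s)$,
\begin{align}\label{bias}
xQ_+\le2pQ',\qquad Q'=\Prob\big(S'+1=\lfloor x(T+1)\rfloor\big).
\end{align}
Thus $\sqrt{np}\,|\delta(k)|\le Cp\sqrt{np}\,(1\wedge\mu^{-1/2})+C\pi_n^*\le Ca_n$.

For the approximation, we let $x$ and $k$ depend on $n$, with $u$ convergent. We may pass to subsequences freely.

{\em Case (i).} Here $a_n=\sqrt p$ and $\pi_n^*=o(a_n)$, so the last term of \eqref{parts} is negligible. So is $Q-Q_+\le\Prob(S=0)\le\e^{-c\mu}$. The variable $T$ has mean $\bar t+qu\sqrt{npq}+O(1)$ and variance $(1+o(1))npq^2$. If $z(x)\to z\in\mathbb R$, it follows that
\begin{align*}
\frac{x(T+1)-kp}{\sqrt{\mu q}}\convlaw N:=\frac{z\sqrt{4-2p_0}-u\sqrt{p_0}+Z\sqrt{p_0(1-p_0)}}{2-p_0}.
\end{align*}
The local limit theorem for $S$ gives $\sqrt{\mu q}\,Q\to\E\phi(N)=(2-p_0)h_{p_0}(z,u)$. Also $(qx-p)/p\to-1/(2-p_0)$, and the claim follows from \eqref{parts}. If $z(x)\to\pm\infty$, the left side of the last display tends to $\pm\infty$ in probability, by monotonicity in $x$. Then $Q$ and $Q'$ are $o(\mu^{-1/2})$. By \eqref{parts} and \eqref{bias}, $\sqrt{npq}\,\delta(k)=o(a_n)$, and $G_x^*(u)=o(a_n)$ too.

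{\em Case (ii).} Here $p\to0$ and $a_n\asymp\pi_n^*$. Suppose first that $x\ge20p$ and $x\sqrt{np}\ge c$. Both events in \eqref{delta} then force $S\ge xnp/2$, and $xnp/2\ge10\mu\vee(c\sqrt{np}/2)$. The bound $\Prob(S\ge s)\le(\e kp/s)^s$ shows that $\delta(k)=O(\mu\e^{-c\sqrt{np}})$, and $\pi_n(s(x))$ obeys the same estimate. Since $\mu/a_n\le C(np)^{3/2}$, both sides of the claim are $o(a_n)$.

We may thus assume that $x<20p$ or $x\sqrt{np}\to0$. Then $\Lambda=(x\sqrt{np})^{-1}$ is bounded away from 0, and $\Lambda\to\infty$ if $\tau=0$. Also $|t(x)|\le\Lambda/2$. We rewrite \eqref{delta} as
\begin{align}\label{comb}
\sqrt{np}\,\delta(k)=q\sum_{s\ge1}\Prob(S=s)\,\sqrt{np}\,\Prob\big(T=\lceil s/x\rceil-1\big)-\sqrt{np^3}\,Q .
\end{align}
Uniformly in $s\ge1$, we have $\Prob(S=s)=\pi_n(s)+o(a_n)$. This is immediate if $\mu\to0$, and is the Poisson limit theorem if $\mu$ has a positive finite limit. If $\mu\to\infty$, it follows from the local limit theorem, because $kp-\mu=o(\sqrt\mu)$. For $s=s(x)+l$, the local limit theorem for $T$ gives
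\begin{align*}
\sqrt{np}\,\Prob\big(T=\lceil s/x\rceil-1\big)=\phi\big(t(x)+l\Lambda-u\big)+o(1).
\end{align*}
By unimodality and Chebyshev's inequality, the left side is also at most $C/(1+(t(x)+l\Lambda)^2)$. So dominated convergence applies to the sum over $l$.

If $\tau=0$, only the term $l=0$ remains; it is absent when $s(x)=0$. Moreover, $\sqrt{np^3}\,Q\le C\sqrt{np^3}(1\wedge\mu^{-1/2})=o(a_n)$. This proves the claim. If $\tau>0$, then $\mu\to\infty$, and $\pi_n(s(x)+l)=\pi_n(s(x))+o(a_n)$ for fixed $l$. Since $x(T+1)=s(x)+O_P(1)$, we also have $Q=\pi_n(s(x))+o(a_n)$. If $\pi_n(s(x))=o(a_n)$, both sides of the claim are negligible. If $\pi_n(s(x))\ge ca_n$, then $s(x)/\mu\to1$, $x/p\to1/2$ and $\Lambda\to2/\sqrt\tau$. The claim now follows from \eqref{comb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmlimit}]
By Lemma \ref{lemdegree} and Skorokhod's representation theorem, we may assume that $\int|W_n-W|\to0$ almost surely; each graph is then drawn from its conditional law given $W_n$. Summation by parts gives
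\begin{align*}
\frac2n\sum_i\big(g_x(d_i)-\E g_x(d_i)\big)=-\frac2{\sqrt n}\int G_xW_n,\qquad\mbox{while}\qquad\Xi_n(x)=-\frac2{\sqrt n}\int G_x^*W .
\end{align*}
Since $|G_x^*|\le Ca_n$, Lemma \ref{lemkernel} shows that, for fixed $M$,
\begin{align*}
\frac1{a_n}\sup_x\Big|\int G_xW_n-\int G_x^*W\Big|\le o(1)\int|W_n|+C\int_{|u|>M}(1+u^2)|W_n(u)|\,du+C\int|W_n-W|.
\end{align*}
The mean of the middle term tends to 0 as $M\to\infty$, uniformly in $n$. With Lemma \ref{lemlinear}, this proves \eqref{expansion}. The approximation in $G(n,p)$ is the case $\lambda=0$.

In case (i), the range of $z(x)$ is an interval that exhausts $\mathbb R$, which gives the limit of $D_n$. For $p_0=0$ we have $2H_0(z)=\phi(z)\int W$, and $\int W$ is centered normal with variance 2. In case (ii), $\sup_x|\Xi_n(x)|\le2n^{-1/2}\pi_n^*\sup_t|K_\tau(t)|$. Let $s^*\ge1$ maximize $\pi_n$. On the set $\{x:s(x)=s^*\}$, the function $t(x)$ covers the interval
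\begin{align*}
\Big(-\frac{\bar t}{(2s^*+1)\sqrt{np}},\ \frac{\bar t}{(2s^*-1)\sqrt{np}}\Big).
\end{align*}
If $\tau=0$, it exhausts $\mathbb R$. If $\tau>0$, it tends to $(-1/\sqrt\tau,1/\sqrt\tau)$, a full period of the continuous process $K_\tau$. So the upper bound is asymptotically attained.
\end{proof}

\section{Detection of communities}

We now test $G(n,p)$ against the block model with the same $p$. A test is {\em consistent} if the sum of its two error probabilities tends to 0. Tests may depend on the parameters; we do not consider the effect of estimating $p$.

\subsection{Kolmogorov--Smirnov distance}

Besides $D_n$, we consider the two-sample distance $D_n'=\sup_x|\Fh(x)-\Fh'(x)|$, where $\Fh'$ is computed from an independent copy of $G(n,p)$.

\begin{theorem}\label{thmks}
Assume \eqref{standing}, and let $\lambda_*$ be given by \eqref{table}.
\begin{itemize}
\item[(i)] There are numbers $c_n$ such that the test rejecting when $D_n>c_n$ is consistent if and only if $\lambda/\lambda_*\to\infty$.
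\item[(ii)] If $\lambda/\lambda_*\to0$, then $\sup_{y}|\Prob(D_n>y)-\Prob_0(D_n>y)|\to0$.
\end{itemize}
Both statements also hold for $D_n'$.
\end{theorem}

If $np=o(n^{1/4})$, then (ii) applies to every $\varepsilon$. This includes $\varepsilon=1$, where no edge joins the two communities. If $np/n^{1/4}\to\infty$, a different problem arises. The classical critical values, which treat the $\binom n2$ indices as independent, are of order $1/n=o(r_n)$. By Theorem \ref{thmlimit}, a test that uses them declares w.h.p.\ that two independent copies of $G(n,p)$ are different.

\begin{proof}[Proof of Theorem \ref{thmks}]
By passing to subsequences, we may assume that $p\to p_0$, that one case of Theorem \ref{thmlimit} applies, and that $\mu$, $\varepsilon$ and $\lambda/\sqrt n$ have finite or infinite limits. We use the identity
\begin{align}\label{ratio}
z(J_{ij})=\frac{V_{ij}}{\sqrt{2\mu q(2-p)}}\cdot\frac{\bar t}{T_{ij}},\qquad V_{ij}=(2-p)S_{ij}-pT_{ij}=\sum_{k\ne i,j}\big(2X_{ik}X_{jk}+pX_{ik}+pX_{jk}\big),
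\end{align}
valid for $T_{ij}>0$, which is also the starting point of~\cite{feng}.

We first show that
\begin{align}\label{beta}
\sup_x|\beta_n(x)|\asymp\mu_1 .
\end{align}
The upper bound follows from $\|\Psi\|\le1$ and $\E_0|\Psi|\le\binom n2(2pq)^4/(\mu q^2)\le8\mu$. If $\mu$ is bounded, then
\begin{align*}
\beta_n(0)=\E_0\big[\Psi\,\ind\{S_{12}=0\}\big]=\binom{n-2}2\frac{(pq)^4}{\mu q^2}(1-p^2)^{n-4}=(1+o(1))\frac\mu2\,\e^{-\mu}.
\end{align*}
If $\mu\to\infty$, then $\sum_kX_{1k}^2X_{2k}^2/(\mu q^2)\inprob1$ under $\Prob_0$, so that
\begin{align}\label{zeta}
\Psi=\frac{\zeta^2-1}2+o_P(1),\qquad \zeta=\frac1{q\sqrt\mu}\sum_{k\ge3}X_{1k}X_{2k}.
\end{align}
By \eqref{ratio} and Lindeberg's theorem, $(z(J_{12}),\zeta)$ converges to a pair of jointly normal standard variables with squared correlation $2(1-p_0)/(2-p_0)$. Since $\Psi$ is uniformly integrable, $\beta_n(x)\to-z\phi(z)(1-p_0)/(2-p_0)$ when $z(x)\to z$. This proves \eqref{beta}.

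The limits of $D_n$ in Theorem \ref{thmlimit} are norms of nonzero centered Gaussian elements of separable Banach spaces. Their laws have support $[0,\infty)$ and no atom at 0. By Tsirelson's theorem~\cite{tsirelson}, the supremum of a bounded Gaussian process can have an atom only at the left end of its support. So these laws are continuous.

If $\lambda/\lambda_*\to0$, then by \eqref{expansion} and \eqref{beta} the normalized $D_n$ has the same continuous limit law in both models. This proves (ii). If $\lambda=O(\lambda_*)$ along a subsequence, then $D_n=O_P(r_n)$ under $\Prob$ there. But $\Prob_0(D_n>c_n)\to0$ forces $c_n/r_n\to\infty$, so the test is not consistent.

It remains to show that $D_n/r_n\inprob\infty$ under $\Prob$ when $\lambda/\lambda_*\to\infty$. For $\lambda=o(\sqrt n)$ this follows from \eqref{expansion} and \eqref{beta}. Otherwise $\mu\varepsilon^4\ge c$. By \eqref{varbar}, $\V[\Fh(x)]\le C/n$. As $r_n\to0$, it suffices to show that $\sup_x|\E\Fh(x)-F_n(x)|$ stays away from 0. We have
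\begin{align}\label{means}
\E S_{ij}=\mu(1+\sigma_i\sigma_j\varepsilon^2)+O(p^2),\qquad\E[S_{ij}+T_{ij}]=2np+O(p),
\end{align}
and each sign of $\sigma_i\sigma_j$ is taken by asymptotically half of the pairs. If $\mu$ is bounded, the Poisson limit theorem gives
\begin{align*}
\E\Fh(0)-F_n(0)=\e^{-\mu}\big(\cosh(\mu\varepsilon^2)-1\big)+o(1)\ge c.
\end{align*}
Let $\mu\to\infty$. Then $V_{ij}$ has mean $2\sigma_i\sigma_j\mu\varepsilon^2+O(1)$ and variance $O(\mu)$, and $0<T_{ij}\le3np$ w.h.p. If $\mu\varepsilon^4\to\infty$, then $|z(J_{ij})|\inprob\infty$ by \eqref{ratio}. If $\mu\varepsilon^4$ has a finite limit, then $\varepsilon\to0$, and Lindeberg's theorem gives $z(J_{ij})-\sigma_i\sigma_j\theta\convlaw Z$ for a constant $\theta>0$. In neither case is the index of a random pair asymptotically standard normal on the scale $z$, as it is under $\Prob_0$. This proves (i).

For $D_n'$, subtract the approximation of $\Fh'$ from \eqref{expansion}. This replaces $W$ by the difference of two independent copies, which has the law of $\sqrt2\,W$. Also $D_n'\ge D_n-O_P(r_n)$. The same arguments therefore apply.
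\end{proof}

\subsection{Tests based on exact values}

Theorem \ref{thmks} might suggest that little information on the communities survives in $\Fh$. Our last result shows that this is not so.

\begin{theorem}\label{thmexact}
Assume \eqref{standing}. If $\lambda\to\infty$, then the total variation distance between the laws of $\Fh$ in the block model and in $G(n,p)$ tends to 1. If $\lambda\to0$, then it tends to 0, and so does the distance between the laws of the graphs themselves, with $\sigma$ random.
\end{theorem}

The second statement is a standard second moment bound. It shows that the order of $\lambda$ in the first cannot be improved. We do not determine the limit of the distance for fixed $\lambda>0$.

The idea for the first statement is that a fraction $J_{ij}$ usually reveals both $S_{ij}$ and $T_{ij}$, because $T_{ij}$ is concentrated. One can then center given $U=S_{12}+T_{12}$. The following lemma shows that this removes almost all the noise of the degrees.

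\begin{lemma}\label{lemproj}
If $\E_0[f_{12}\,|\,U]=0$ and $n\ge5$, then $\|\E_0[f_{12}\,|\,{\cal R}_1]\|^2\le\|f_{12}\|^2/n$.
\end{lemma}

\begin{proof}
Let $m=n-2$. Expand $f_{12}$ in the orthonormal functions $\prod_{e\in\Gamma}X_e/\sqrt{pq}$, where $\Gamma$ is a subset of the $2m$ edges between $\{1,2\}$ and its complement. The constant coefficient is zero. For $k\ge1$, let $w_k$ be the sum of the squared coefficients with $|\Gamma|=k$. These coefficients sum to zero, since $\sum_{|\Gamma|=k}\prod_{e\in\Gamma}X_e$ is a function of $U$.

For $k\le m$, there are $M_k=2^k\binom mk$ sets of size $k$ that contain no pair $\{1l,2l\}$. By symmetry they have a common coefficient $\alpha_k$. Let $M_k'=\binom{2m}k-M_k$. The Cauchy--Schwarz inequality for the other coefficients gives $M_k^2\alpha_k^2\le M_k'(w_k-M_k\alpha_k^2)$. Hence
\begin{align*}
M_k\alpha_k^2\le\frac{M_k'}{M_k+M_k'}\,w_k\le\binom k2\frac{w_k}{2m-1},
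\end{align*}
where the last step is a union bound for a random set of size $k$. Therefore
\begin{align*}
\|\E_0[f_{12}\,|\,{\cal R}_1]\|^2=\sum_k\binom mk\alpha_k^2\le\frac1{2m-1}\sum_k2^{-k}\binom k2w_k\le\frac{\|f_{12}\|^2}n ,
\end{align*}
as claimed.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmexact}]
Let $\lambda\to\infty$. We may pass to subsequences. Theorem \ref{thmks} covers $\lambda\ge c\sqrt n$, so we assume that $\lambda=o(\sqrt n)$. We shall find a function $f(s,t)$ with three properties.
\begin{itemize}
\item[(a)] There is a function $\varphi$ such that, w.h.p.\ in both models, $f_{ij}=\varphi(J_{ij})$ for all pairs.
\item[(b)] $\|f_{12}\|\le C\mu_1$ and $\E_0[f_{12}\Psi]\ge c\mu_1$.
\item[(c)] In both models, $\bar f$ has variance $o(\mu_1^2\lambda^4/n^2)$.
\end{itemize}
Since $\lambda+\rho_n=o(\lambda^2)$, Proposition \ref{propmean} and (b) give $\E\bar f-\E_0\bar f\ge c\mu_1\lambda^2/n$. By (a), (c) and Chebyshev's inequality, the statistic $\int\varphi\,d\Fh$ then gives a consistent test.

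Let ${\cal T}=\{t:|t-\bar t|\le\sqrt{np}\log n\}$. By \eqref{means}, $\E T_{ij}=\bar t+O(\lambda p+1)=\bar t+o(\sqrt{np})$. So if $np\ge n^{1/10}$, then w.h.p.\ in both models all $T_{ij}$ lie in ${\cal T}$.

{\em Case 1: $\mu\to\infty$.} Put $b_n=\sqrt{np}/(3\log n)\ge n^{1/4}/(3\log n)$, and
\begin{align*}
{\cal U}=\{(s,t):t\in{\cal T},\ \gcd(s,t)\le b_n\}.
\end{align*}
If $(s,t)\in{\cal U}$ and $s'/t'=s/t$ with $t'\ne t$, then $|t-t'|\ge t/b_n>2\sqrt{np}\log n$, so $t'\notin{\cal T}$. Hence every $f$ supported on ${\cal U}$ satisfies (a).

We claim that $(S_{12},T_{12})\in{\cal U}$ w.h.p.\ under $\Prob_0$. If $\mu\le n^{1/5}$, then $1\le S_{12}\le2\mu\le b_n$ w.h.p., which suffices. Let $\mu>n^{1/5}$. Given $T_{12}=t\in{\cal T}$, the law of $S_{12}$ is $\Bin(t,p/(2-p))$. By unimodality, an integer $l\ge1$ divides $S_{12}$ with conditional probability at most $1/l+C/\sqrt\mu$. As $t$ has $n^{o(1)}$ divisors, a union bound over those larger than $b_n$ proves the claim.

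The variable $\zeta$ of \eqref{zeta} equals $(S_{12}-pU+(n-2)p^2)/(q\sqrt\mu)$, a function of $(S_{12},T_{12})$. Define $f$ by
\begin{align*}
f_{12}=\big(\ind\{|\zeta|>1\}-\omega(U)\big)\,\ind\{(S_{12},T_{12})\in{\cal U}\},\qquad\omega(v)=\Prob_0\big(|\zeta|>1\,\big|\,U=v,\ (S_{12},T_{12})\in{\cal U}\big),
\end{align*}
with $\omega(v)=0$ if the condition has probability zero. Then $|f|\le1$ and $\E_0[f_{12}|U]=0$. Conditioning on $U$ averages over all permutations of the $2n-4$ edges, so $\|\E_0[\Psi|U]\|^2=\|\Psi\|^2\binom{n-2}2/\binom{2n-4}4\to0$. By the claim and \eqref{zeta},
\begin{align*}
\E_0[f_{12}\Psi]=\E_0\big[\Psi\,\ind\{|\zeta|>1\}\big]+o(1)\to\E\Big[\frac{Z^2-1}2\,\ind\{|Z|>1\}\Big]=\phi(1),
\end{align*}
which gives (b). Lemma \ref{lemproj} implies $\|g_f(d_1)\|^2\le1/n$. Since $|g_f|\le1$, Lemma \ref{lemrow} yields
\begin{align*}
\E[g_f(d_1)^2]\le\|g_f(d_1)\|^2+\|g_f(d_1)\|\,\|\ell-1\|=O(1/n),
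\end{align*}
and then $\E[f_1^2]=O(1/n+\kappa_n^2)$. By \eqref{varbar}, the variance of $\bar f$ is $O(n^{-2}+\kappa_n^2/n)$ in both models, and (c) follows.

{\em Case 2: $\mu$ is bounded and $np\ge n^{1/10}$.} W.h.p.\ all $S_{ij}\le\log n$, and then $|\bar tJ_{ij}-S_{ij}|\le C\log^2n/\sqrt{np}\to0$. So $S_{ij}=s(J_{ij})$, and (a) holds for
\begin{align*}
f(s,t)=s(s-1)-2\mu s .
\end{align*}
In both models the factorial moment of $S_{ij}$ of order $r$ is at most $(4\mu)^r$, so $f_{ij}$ has second moment $O(\mu^2)$. Each monomial $X_{1k}X_{2k}X_{1l}X_{2l}$ has coefficient 2 in $f_{12}$. Hence $\E_0[f_{12}\Psi]=2\binom{n-2}2(pq)^4/(\mu q^2)=(1+o(1))\mu$, which gives (b). With $M=\sum_{k\ne i,j}I_{ik}p_{jk}$, we have
\begin{align*}
f_{i|j}=(M-\mu)^2-\mu^2-\sum_{k\ne i,j}I_{ik}p_{jk}^2 .
\end{align*}
By \eqref{means}, $\E M-\mu=O(\lambda p)$. The second and fourth central moments of $M$ are $O(np^3)$ and $O(n^2p^6)$, and the last sum has variance $O(np^5)$. Thus $\V[f_{i|j}]=O(\lambda^2np^5+n^2p^6)=O(\mu^2\lambda^2/n)$. By \eqref{varbar}, the variance of $\bar f$ is $O(\mu^2\lambda^2/n^2)$ in both models, and (c) follows.

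{\em Case 3: $np<n^{1/10}$.} The expected number of pairs with $S_{ij}\ge3$ is $O(n^2\mu^3)=o(1)$. Take
\begin{align*}
f(s,t)=\ind\{s=2,\ t\mbox{ is odd}\}.
\end{align*}
Then (a) holds, with $\varphi$ the indicator of the fractions whose numerator in lowest terms is 2. In both models $f_{ij}$ has second moment $O(\mu^2)$. The expectation $\E_0[f_{12}X_{1k}X_{2k}X_{1l}X_{2l}]$ is $(pq)^4$ times the alternating sum of the conditional means of $f_{12}$ given these four edges. If all four are present, the conditional mean tends to $1/2$, because $np\to\infty$ and $\mu\to0$. Otherwise a further common neighbor is needed, and it is $O(\mu)$. So $\E_0[f_{12}\Psi]=(1+o(1))\mu/4$, which gives (b). Finally, $0\le f_{i|j}\le(2pd_i)^2$, so $\E[f_{i|j}^2]=O(\mu^4)=O(\mu^2/n)$, and (c) follows from \eqref{varbar}. This proves the first statement.

For the second statement, let $L$ be the likelihood ratio of the whole graph, and let $\sigma'$ be an independent copy of $\sigma$. Given $\sigma$, the inner product $\langle\sigma,\sigma'\rangle$ is twice a sum of $n/2$ signs drawn without replacement. By \cite[Theorem 4]{hoeffding63}, its moment generating function is at most that for sampling with replacement, so $\E[\e^{y\langle\sigma,\sigma'\rangle}]\le\e^{ny^2}$ for real $y$. For $\lambda<1/2$, with $Z$ independent of the labels,
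\begin{align*}
\E_0[L^2]=\E\prod_{i<j}\big(1+\eta\,\sigma_i\sigma_i'\sigma_j\sigma_j'\big)\le\E\big[\e^{\eta\langle\sigma,\sigma'\rangle^2/2}\big]=\E\big[\e^{\sqrt\eta\,Z\langle\sigma,\sigma'\rangle}\big]\le\frac1{\sqrt{1-2\lambda}}.
\end{align*}
Hence $\|L-1\|\to0$ when $\lambda\to0$, and the proof is complete.
\end{proof}

\end{document}
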